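# Necessary and Sufficient Passivity and Negative Imaginary Conditions for Constant-Field Synchronous Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing passivity tests for nonlinear synchronous machine models with stator dynamics are only sufficient, so a failed test is inconclusive. In this paper, we obtain exact conditions for a round-rotor machine with constant field current and a resistive load, taking the injected current in the rotor frame as a free input. The shifted system is globally passive from current to voltage if and only if the damping reaches an explicit threshold. Below the threshold, passivity fails on an explicit band of rotor speeds. If the inertia exceeds an explicit bound, a non-quadratic storage function proves passivity on every interval around the operating speed that avoids this band. We also give exact conditions for two-port passivity and, at constant rotor-frame injection, for the nonlinear negative imaginary property from shaft torque to rotor angle. Finally, for stabilizing linear governors and for salient rotors, we determine when global passivity holds for all load resistances.

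## 1. Introduction

As converter-interfaced generation grows, synchronous machines operate over wider ranges of speed and loading. This has renewed interest in energy-based analysis of models that retain the stator dynamics. Caliskan and Tabuada [4] obtained a condition bounding the steady-state current in terms of the damping and the resistance. Monshizadeh et al. [5] gave a general test based on the shifted Hamiltonian, and Ortega et al. [6] used incremental passivity to study permanent magnet motors.

Recent work has considered a constant-field machine with a resistive load. Khodabakhshloo, Ratnam and Petersen [1] prove that it is passive about an equilibrium with stator current $i^s$ if
$$D\ge D_0:=\frac{L^2|i^s|^2}{4r},\tag{1}$$
where $D$ is the damping and $r$, $L$ are the series resistance and inductance. In [2], the same authors bound the speed deviation and search for a quadratic storage function through a Riccati equation. When that search fails, they enforce passivity with a battery. The design is extended to field and turbine dynamics in [3]. All of these conditions are sufficient ones.

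In this work, we give necessary and sufficient conditions for the model of [1], allowing arbitrary storage functions. Let $b$ be the field flux and $\psi=b+Li^s$ the equilibrium stator flux, with direct-axis component $\psi_d$. First, we show that global passivity is equivalent to
$$D\ge D_*:=\frac{b(|\psi|-\psi_d)}{2r},\tag{2}$$
whatever the inertia and the load. Second, we determine the speed intervals on which the machine is passive when (2) fails, provided the inertia exceeds an explicit bound. For the benchmark generator of [2, 3], this proves passivity at rated current without a controller, whereas the test in [2] is reported to reach about half of rated current. Furthermore, we treat the mechanical port, linear governors and saliency.

As in [1–3], passivity refers to the rotor frame. It does not by itself imply synchronization of a network; see Jiang [7].

Section 2 recalls the dissipativity notions, and Section 3 gives the model. Section 4 contains the results and their proofs, and Section 5 concludes.

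## 2. Preliminaries

Consider a system $\dot\xi=f(\xi,u)$, $y=g(\xi,u)$, where $f$ and $g$ are locally Lipschitz and vanish at the origin. Inputs are piecewise continuous.

**Definition 1** ([8, 9]). Let $\mathcal X$ be a set of states with the origin in its interior. The system is *dissipative on* $\mathcal X$ with supply rate $\sigma$ if there is a continuous $V:\mathcal X\to\mathbb R_{\ge0}$ with $V(0)=0$ such that
$$V(\xi(t_2))-V(\xi(t_1))\le\int_{t_1}^{t_2}\sigma\,dt$$
along every trajectory that stays in $\mathcal X$ on $[t_1,t_2]$. It is *passive* if $\sigma=y^\top u$, and *nonlinear negative imaginary* (NNI) if $\sigma=\dot y^\top u$. The property is *global* if $\mathcal X$ is the whole state space.

All storage functions constructed below are smooth, so the results are unchanged if $V$ must be continuously differentiable, as in [1].

The first lemma is standard. For constant trajectories, it underlies the monotonicity condition of Hines, Arcak and Packard [10].

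**Lemma 1.** *Suppose the system is dissipative on $\mathcal X$. If a trajectory stays in $\mathcal X$ for all $t\ge0$ and its supply rate is constant or periodic, then the mean supply rate is nonnegative.*

*Proof.* For a period $T$, we have $0\le V(\xi(0))+n\int_0^T\sigma\,dt$ for every positive integer $n$. ∎

We also use the following form of the Kalman–Yakubovich–Popov lemma.

**Lemma 2** ([11]). *Let $\dot\xi=A\xi+Bu$ be controllable, with $A$ Hurwitz and $u$ scalar, and let $F(\xi,u)$ be a real quadratic form. Suppose that, for every $\nu>0$, $F$ has nonnegative mean along the periodic response to $u=\cos\nu t$. Then there is a symmetric $P$ such that $2\xi^\top P(A\xi+Bu)\le F(\xi,u)$ for all $\xi,u$.*

## 3. Model of a Loaded Synchronous Machine

We write $dq$ vectors as complex numbers, such as $i=i_d+ji_q$, and set $\langle z_1,z_2\rangle=\operatorname{Re}(\bar z_1z_2)$. The machine feeds a bus with load resistance $R_L$, into which a current $I_{dq}$ is injected:
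$$
\begin{aligned}
L\,\frac{di}{dt}&=-ri+j\omega(Li+b)-V_{dq},\qquad V_{dq}=R_L(i+I_{dq}),\\
J\dot\omega&=-D\omega-bi_q+T_m .
\end{aligned}
$$
Here $r$ is the stator plus line resistance, and $R=r+R_L$. The constants $J,D,L,b,r,R_L$ are positive. The $d$-axis is oriented as in [2] and in the shifted equations of [1]. For the opposite orientation, all $d$-components change sign.

Fix an equilibrium with current $i^s$ and speed $\omega^s$, and assume that $\psi=b+Li^s\neq0$. Let $x,w,u,v,\tau$ be the deviations of $i,\omega,I_{dq},V_{dq},T_m$ from it. With $\omega=\omega^s+w$, the shifted system is
$$
\begin{aligned}
L\dot x&=-(r-j\omega L)x+jw\psi-v,\qquad v=R_L(x+u),\\
J\dot w&=-Dw-b\operatorname{Im}x+\tau .
\end{aligned}\tag{3}
$$
We set $\tau=0$ unless the mechanical port is used. The electrical supply rate is
$$\sigma=\langle u,v\rangle=|v|^2/R_L-\langle v,x\rangle .\tag{4}$$

As in [2], $u$ is a free input. Our sufficient conditions therefore cover the particular input generated in [1] by a sinusoidal current source, while our necessary conditions concern the port with arbitrary inputs. The rotor angle does not enter (3) and is needed only for the NNI property.

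At any state, choosing $u$ is the same as choosing $v$, or the scattering variable $e=v-\gamma x$, where
$$\gamma=R_L/2,\qquad Z=r+\gamma-j\omega L,\qquad N=|Z|^2-\gamma^2=rR+\omega^2L^2 .$$
In terms of $e$,
$$L\dot x=-Zx+jw\psi-e,\qquad \sigma=\frac{|e|^2-\gamma^2|x|^2}{2\gamma}.\tag{5}$$

## 4. Main Results

Throughout, $\Omega$ is an interval, possibly unbounded, with $\omega^s$ in its interior, and $\mathcal X_\Omega=\{(x,w):\omega^s+w\in\Omega\}$. The currents are unrestricted on $\mathcal X_\Omega$. Define $\kappa=|\psi|/b$ and
$$\mu(\omega)=\frac{b}{N}\big(\gamma|\psi|-\operatorname{Re}(\bar Z\psi)\big)
=b\,\frac{\gamma|\psi|-(r+\gamma)\psi_d+\omega L\psi_q}{rR+\omega^2L^2}.\tag{6}$$
We will see that $\mu(\omega)$ is the damping required at speed $\omega$. Let $\mathcal B=\{\omega:\mu(\omega)>D\}$. Since $\psi_q=Li_q^s$, expanding both sides verifies that
$$4DN(D-\mu)=L^2(2D\omega-bi_q^s)^2-2r(D_*-D)\big(2DR+b|\psi|+b\psi_d\big).\tag{7}$$
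The last factor is positive. Hence $\mathcal B$ is empty if $D\ge D_*$. Otherwise it is a nonempty bounded open interval centered at $bi_q^s/(2D)$, whose endpoints are the zeros of (7).

**Lemma 3.** *If (3) is passive on $\mathcal X_\Omega$ from $u$ to $v$, then $\Omega\cap\mathcal B=\emptyset$.*

*Proof.* Apply the feedback $e=0$, that is, $u=-x/2$. We first show that the linearization at the origin has no eigenvalue with positive real part. Otherwise, the unstable manifold theorem gives a nonzero solution tending to the origin as $t\to-\infty$. It lies in $\mathcal X_\Omega$ for $t\le t_0$, say. By (5) and continuity of $V$,
$$0\le V(x(t_0),w(t_0))\le-\frac\gamma2\int_{-\infty}^{t_0}|x|^2dt .$$
Thus $x=0$ for $t\le t_0$. Then (5) gives $w\psi=0$, a contradiction.

The linearization is a real $3\times3$ matrix with determinant $-|Z|^2\big(D+b\operatorname{Re}(\psi/Z)\big)/(JL^2)$, evaluated at $\omega^s$. A positive determinant would force a positive eigenvalue. Therefore
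$$\operatorname{Re}(-\psi/Z)\le D/b\quad\text{at }\omega=\omega^s.\tag{8}$$

Next, take $\omega\in\Omega$ with $w\ne0$, and any $\zeta\in\mathbb C$ with $\operatorname{Re}\zeta=D/b$. Then $x=-jw\zeta$ and $e=jw(Z\zeta+\psi)$ define an equilibrium, at which
$$\frac{2\gamma\sigma}{w^2}=|Z\zeta+\psi|^2-\gamma^2|\zeta|^2=N\big(|\zeta-\zeta_0|^2-\varrho^2\big),\qquad
\zeta_0=-\frac{\bar Z\psi}{N},\quad\varrho=\frac{\gamma|\psi|}{N}.\tag{9}$$
By Lemma 1, the line $\operatorname{Re}\zeta=D/b$ misses the open disc with center $\zeta_0$ and radius $\varrho$. Equivalently, $|\operatorname{Re}\zeta_0-D/b|\ge\varrho>0$. By continuity, this also holds at $\omega^s$, and the disc stays on one side of the line throughout $\Omega$.

The disc contains $-\psi/Z$, so (8) shows that it lies on the left. Hence $\mu=b(\operatorname{Re}\zeta_0+\varrho)\le D$ on $\Omega$. ∎

When all speeds are allowed, this obstruction is the only one.

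**Theorem 1.** *The shifted system (3) is globally passive from $u$ to $v$ if and only if $D\ge D_*$. In that case, the storage function*
$$V_0=\tfrac12L|x|^2+\tfrac12\kappa Jw^2$$
*satisfies $\dot V_0\le\sigma-|v|^2/R_L$. If $D>D_*$, then $\sigma-\dot V_0$ is positive definite in $(x,w,v)$.*

*Proof.* Necessity follows from Lemma 3 with $\Omega=\mathbb R$ and (7).

For sufficiency, we retain $\tau$ for later use. Since $\langle x,jx\rangle=0$ and $\operatorname{Im}x=\langle j,x\rangle$,
$$\dot V_0=-\langle v,x\rangle+\kappa\tau w-r|x|^2+w\langle j(\psi-|\psi|),x\rangle-\kappa Dw^2 .$$
We have $\big|\psi-|\psi|\big|^2=2|\psi|(|\psi|-\psi_d)=4r\kappa D_*$. Completing the square gives
$$\dot V_0=-\langle v,x\rangle+\kappa\tau w-r\Big|x-\frac{jw(\psi-|\psi|)}{2r}\Big|^2-\kappa(D-D_*)w^2.\tag{10}$$
All claims follow from (4) on setting $\tau=0$. ∎

**Remark 1.** Since $Li^s=\psi-b$,
$$D_0=D_*+\frac{(|\psi|-b)^2}{4r}.$$
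Thus (1) is exact only when $|\psi|=b$. In the plane of equilibrium currents, (1) describes a disc. The exact region (2) is the unbounded parabolic region
$$b^2L^2(i_q^s)^2\le4Dr\,(Dr+b^2+bLi_d^s).$$

The band $\mathcal B$ may lie well away from the operating speed, so we now consider passivity on $\mathcal X_\Omega$. We center the storage function on a speed-dependent current, in the spirit of composite Lyapunov functions for singularly perturbed systems [12]. Regarding $Z$, $N$ and $\mu$ as functions of $w$, define
$$p(w)=\frac{jw}{N}\big[|\psi|(r-j\omega L)+\psi(r+j\omega L)\big],\qquad
m=\sup_\Omega|p'|,\qquad\bar\epsilon=\sup_\Omega|D-\mu|,$$
and
$$J_\Omega=\frac{Lm}{2r}\Big(b+\sqrt{b^2+r\bar\epsilon/\kappa}\Big).\tag{11}$$
Both $p$ and $\mu$ are proper rational functions without real poles. Hence $J_\Omega\le J_{\mathbb R}<\infty$, and these numbers do not depend on $J$.

**Theorem 2.** *Suppose that $J\ge J_\Omega$. Then (3) is passive on $\mathcal X_\Omega$ from $u$ to $v$ if and only if $\Omega\cap\mathcal B=\emptyset$, that is, if and only if $D\ge\mu(\omega)$ for all $\omega\in\Omega$.*

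*Proof.* Necessity is Lemma 3. For sufficiency, let $\epsilon=D-\mu$, so that $0\le\epsilon\le\bar\epsilon$ on $\Omega$. Define
$$x_*(w)=-\frac{jw}{N}\big(\gamma|\psi|-\bar Z\psi\big),\qquad h(w)=-\frac{jw}{N}\big(|\psi|Z-\gamma\psi\big).$$
Then $p=x_*-h$. Using $N=|Z|^2-\gamma^2$ and (6), we obtain
$$Zx_*-\gamma h=jw\psi,\qquad\gamma x_*-\bar Zh=jw|\psi|,\qquad b\operatorname{Im}x_*=-\mu w.\tag{12}$$
Moreover,
$$|x_*|=|h|=\frac{|w||\psi|}{N}\Big|Z-\gamma\frac{\psi}{|\psi|}\Big|\le\frac{|w||\psi|}{|Z|-\gamma}\le\frac{|w||\psi|}{r}.\tag{13}$$

Consider the storage function
$$V(x,w)=\frac L2|x-p(w)|^2+\int_0^w\big(\kappa Jt+L\langle h(t),p'(t)\rangle\big)\,dt.\tag{14}$$
Clearly $V(0,0)=0$. By (11), $J\ge Lmb/r$, so (13) gives $L|\langle h(t),p'(t)\rangle|\le\kappa J|t|$. Hence the integral is nonnegative, and $V\ge0$ on $\mathcal X_\Omega$.

Put $\chi=x-x_*$ and $\eta=e+\gamma h$. By (12), the dynamics become
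$$L\dot x=-Z\chi-\eta,\qquad J\dot w=-\epsilon w-b\operatorname{Im}\chi .$$
Since $x-p=\chi+h$, differentiating (14) gives
$$\dot V=\langle\chi+h,L\dot x\rangle+\kappa Jw\dot w-L\langle\chi,p'\rangle\dot w.\tag{15}$$
The first term is
$$\langle\chi+h,L\dot x\rangle=-(r+\gamma)|\chi|^2-\langle\chi,\eta\rangle-\langle\bar Zh,\chi\rangle-\langle h,\eta\rangle .$$
Because $|h|=|x_*|$, the supply rate (5) is
$$\sigma=\frac{|\eta|^2}{2\gamma}-\langle h,\eta\rangle-\frac\gamma2|\chi|^2-\gamma\langle x_*,\chi\rangle .$$
Subtracting, and using the second identity in (12), we find
$$\langle\chi+h,L\dot x\rangle-\sigma=-r|\chi|^2-\frac{|\eta+\gamma\chi|^2}{2\gamma}+|\psi|w\operatorname{Im}\chi .$$
The second term of (15) equals $-\kappa\epsilon w^2-|\psi|w\operatorname{Im}\chi$, so the cross terms cancel. With $\vartheta=Lm/J$, it follows that
$$
\begin{aligned}
\dot V-\sigma&\le-r|\chi|^2-\kappa\epsilon w^2+\vartheta|\chi|\big(b|\chi|+\epsilon|w|\big)\\
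&\le-\Big(r-b\vartheta-\frac{\bar\epsilon\vartheta^2}{4\kappa}\Big)|\chi|^2 .
\end{aligned}
$$
The last bracket is nonnegative for $0\le\vartheta\le2r/\big(b+\sqrt{b^2+r\bar\epsilon/\kappa}\big)$, which holds because $J\ge J_\Omega$. ∎

**Remark 2.** If $\Omega$ is unbounded and $D<D_*$, no quadratic form is a storage function on $\mathcal X_\Omega$. To see this, suppose that
$$V=\tfrac12\langle x,Px\rangle+w\langle\beta,x\rangle+\tfrac12cw^2$$
is one, with $P$ a real symmetric map. The cubic part of $\dot V-\sigma$ is $w\langle Px,jx\rangle+w^2\langle\beta,jx\rangle$. By scaling, it is nonpositive on a half-space $\pm w\ge0$. Adding its values at $x$ and $-x$ shows that the traceless form $\langle Px,jx\rangle$ is semidefinite, hence zero. It follows that $\beta=0$.

Now $V$ and $\sigma-\dot V$ are quadratic forms that are nonnegative on a half-space, hence everywhere. This contradicts Theorem 1.

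**Remark 3.** Some lower bound on $J$ is needed in Theorem 2. Take $L=b=r=D=1$, $R_L=2$, $\psi=-10$ and $\omega^s=10$. Then $\mu=30/(3+\omega^2)<D$ near $\omega^s$. With $e=0$, the linearization has characteristic equation
$$Js^3+(4J+1)s^2+(104J-6)s+84=0 .$$
For $J<3/52$, it has a root with positive real part. The first step in the proof of Lemma 3 then excludes passivity on every $\mathcal X_\Omega$.

**Remark 4.** The 160 MVA generator of [2, 3] has, in SI units, $r=0.0297$, $L=7.833\times10^{-3}$, $J=5336$, $D=2252$ and $\omega^s=377$. We take two operating points from Table II of [3] and hold the field current constant. Rounded values are as follows.

| Load | $i^s$ | $b$ | $R_L$ | $D_0$ | $D_*$ | $\mu(\omega^s)$ |
|---|---|---|---|---|---|---|
| 30% | $-2572+1904j$ | 57.26 | 55.1 | 5290 | 2780 | 677 |
| 100% | $-10124+3358j$ | 110.11 | 16.5 | 58800 | 18000 | 1870 |

At rated load, (7) gives $\mathcal B\approx(-166.5,\,330.7)$. For $\Omega=[331,\infty)$, we have $m<11$ and $J_\Omega<330$, far below the actual inertia. The uncontrolled machine is therefore passive for all currents and all speeds above 331 rad/s. The test in [2], with $|w|\le3.14$, is reported to succeed only up to about half of rated current. (The $dq$ currents listed in [2] for rated load differ from those of [3], which we use.)

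In Example 4 of [2], the test fails at 30% load with $D=563$. Since $563<\mu(\omega^s)$, Lemma 3 shows that the machine is in fact not passive there on any speed interval.

We turn to the mechanical port. The NNI input in [1] is an electrical power divided by the speed. Here the input is the shaft torque $\tau$, and the output is the angle deviation $\tilde\theta$, with $\dot{\tilde\theta}=w$. Define
$$c_1=|\psi|^2+DR_L,\qquad c_2=b^2+DR_L,\qquad c_3=b\psi_d+D(2r+R_L).$$

**Theorem 3.**

*(i) With $u=0$, the system (3) is globally NNI from $\tau$ to $\tilde\theta$ if and only if $D\ge b(|\psi|-\psi_d)/(2R)$.*

*(ii) The system (3) is globally passive from $(u,\tau)$ to $(v,w)$ if and only if $c_3\ge\sqrt{c_1c_2}$. This holds for every $R_L>0$, with the other parameters fixed, if and only if (1) holds.*

*Proof.* (i) When $u=0$, the stator equation is that of (3) with $r$ replaced by $R$ and $v$ deleted. The corresponding form of (10) shows that $V_0/\kappa$ is a storage function under the stated condition.

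Conversely, for constant $w\neq0$, take $x=jw\psi/(R-j\omega L)$ and $\tau=Dw+b\operatorname{Im}x$. Lemma 1 gives
$$D+b\operatorname{Re}\frac{\psi}{R-j\omega L}\ge0 .$$
As $w$ varies, $(R-j\omega L)^{-1}$ covers all but two points of the circle with center and radius $1/(2R)$. The infimum of the left side is therefore $D-b(|\psi|-\psi_d)/(2R)$.

(ii) For $w\ne0$ and arbitrary $\zeta\in\mathbb C$, the equilibrium used in (9) is maintained by $\tau=w(D-b\operatorname{Re}\zeta)$. Lemma 1 gives
$$0\le\frac{2\gamma(\sigma+\tau w)}{w^2}=N|\zeta|^2+2\langle\zeta,\bar Z\psi-\gamma b\rangle+c_1 .$$
Minimizing over $\zeta$ and expanding,
$$0\le\frac{2D}{\gamma}\big(Nc_1-|\bar Z\psi-\gamma b|^2\big)=(2D\omega L-b\psi_q)^2+c_3^2-c_1c_2 .$$
By continuity this holds for all $\omega$, so $c_3^2\ge c_1c_2$. Since $c_3>-b|\psi|>-\sqrt{c_1c_2}$, the condition follows.

Conversely, let $a=c_3/c_1>0$ and $V=\frac12(aL|x|^2+Jw^2)$. Then
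$$\dot V-\sigma-\tau w=-ar|x|^2-Dw^2+w\langle j(a\psi-b),x\rangle+(1-a)\langle v,x\rangle-|v|^2/R_L .$$
Maximizing over $w$ and $v$ bounds the right side by
$$\frac{a^2c_1-2ac_3+c_2}{4D}|x|^2=\frac{c_1c_2-c_3^2}{4Dc_1}|x|^2\le0 .$$

Finally,
$$c_3^2-c_1c_2=4rDR_L(D-D_0)+(b\psi_d+2Dr)^2-b^2|\psi|^2 .$$
If $D<D_0$, this is negative for large $R_L$. If $D\ge D_0$, then also $D\ge D_*$, so $b\psi_d+2Dr\ge b|\psi|$ and the expression is nonnegative. ∎

Next, we close the mechanical port with a governor $\tau=-K(s)w$, where $K$ is proper and rational but need not be passive. Write the rotor and governor equations together as $\dot\xi=A\xi+Bx_q$, with $w$ a component of $\xi$. The transfer function from $x_q$ to $w$ is $-bG(s)$, where $G(s)=(Js+D+K(s))^{-1}$.

**Theorem 4.** *Suppose that $A$ is Hurwitz and $(A,B)$ is controllable. The closed loop is globally passive from $u$ to $v$ for every $R_L>0$ if and only if*
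$$|2r+b\psi_dG(j\nu)|\ge b|\psi|\,|G(j\nu)|\quad\text{for all }\nu\in\mathbb R.\tag{16}$$
*For the droop controller $K(s)=k_p+k_i/s$ of [1], with $k_p,k_i\ge0$, this is equivalent to $D+k_p\ge D_*$.*

*Proof.* The stator equation gives
$$-\langle v,x\rangle=\frac{d}{dt}\frac{L|x|^2}{2}+r\Big(x_d+\frac{\psi_qw}{2r}\Big)^2+F,\qquad
F=rx_q^2-\psi_dx_qw-\frac{\psi_q^2w^2}{4r}.\tag{17}$$
Along the periodic response to $x_q=\cos\nu t$ with $\nu>0$, the mean of $F$ is
$$\frac1{8r}\Big(|2r+b\psi_dG(j\nu)|^2-b^2|\psi|^2|G(j\nu)|^2\Big).$$

For necessity, complete this response by setting $x_d=-\psi_qw/(2r)$ and solving the stator equation for $v$. These signals do not depend on $R_L$. Apply Lemma 1 and let $R_L\to\infty$ in (4). By (17), the mean of $F$ is nonnegative. This gives (16) for $\nu>0$, and hence for all $\nu$ by symmetry and continuity.

For sufficiency, Lemma 2 gives $P$ with $\frac{d}{dt}\xi^\top P\xi\le F$. Taking $x_q=0$ yields $A^\top P+PA\le0$, so $P\ge0$. By (17), the function $V=\frac12L|x|^2+\xi^\top P\xi$ satisfies $\dot V\le-\langle v,x\rangle\le\sigma$.

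The droop controller meets the hypotheses, with the integrator omitted if $k_i=0$. The values of $1/G(j\nu)$ fill the line with real part $D+k_p$. Thus (16) reads $|2r(D+k_p)+b\psi_d|\ge b|\psi|$. Since $2r(D+k_p)+b\psi_d>-b|\psi|$, this is equivalent to $D+k_p\ge D_*$. ∎

Lastly, consider a salient rotor with constant field current, positive inductances $L_d,L_q$, and $\Delta=L_d-L_q\ne0$. The stator flux is $\phi=b+L_di_d+jL_qi_q$, and the electrical torque is $\operatorname{Im}(\bar\phi i)$. Let $\psi$ be the equilibrium flux, and put $\tilde\phi=L_dx_d+jL_qx_q$ and $\ell(x)=L_di_q^sx_d-L_qi_d^sx_q$. The shifted system is
$$
\begin{aligned}
\dot{\tilde\phi}&=-rx+j\omega\tilde\phi+jw\psi-v,\qquad v=R_L(x+u),\\
J\dot w&=-Dw-\langle j\psi,x\rangle-\ell(x)-\Delta x_dx_q .
\end{aligned}\tag{18}
$$
The sufficiency part of the next theorem is the known shifted-Hamiltonian test [4, 5]. We show that no other storage function can improve on it uniformly in the load.

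**Theorem 5.** *Let $\Delta\neq0$. The system (18) is globally passive from $u$ to $v$ for every $R_L>0$ if and only if the quadratic form*
$$Q(x,w)=r|x|^2-\omega^s\Delta x_dx_q+w\,\ell(x)+Dw^2$$
*is positive semidefinite.*

*Proof.* Let $H=\frac12(L_dx_d^2+L_qx_q^2+Jw^2)$. Since $\langle j\tilde\phi,x\rangle=\Delta x_dx_q$, we have $\dot H=-\langle v,x\rangle-Q$. This proves sufficiency.

Conversely, every zero of the right side of the mechanical equation is an equilibrium for a suitable constant $v$, independent of $R_L$. At such a point $Q=-\langle v,x\rangle$, which is nonnegative by Lemma 1 as $R_L\to\infty$.

Now take any $(x,w)$ with $x_dx_q\neq0$ and $\Lambda:=Dw+\langle j\psi,x\rangle+\ell(x)\ne0$. For $t=-\Lambda/(\Delta x_dx_q)$, the point $(tx,tw)$ is such a zero, so $t^2Q(x,w)\ge0$. These $(x,w)$ are dense, and hence $Q\ge0$. ∎

At $\Delta=0$, the condition $Q\ge0$ reduces to (1). The exact load-independent damping threshold therefore tends to $D_0$ as $\Delta\to0$, although it equals $D_*$ at $\Delta=0$.

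## 5. Conclusion and Future Work

For the constant-field round-rotor model in the rotor frame, we determined the exact damping needed for global shifted passivity, for two-port passivity, and for the NNI property from shaft torque to rotor angle at constant injection. Above an explicit inertia bound, we also determined exactly the speed intervals on which the electrical port is passive. For stabilizing linear governors and for salient rotors, our conditions are exact when global passivity is required for all loads, and sufficient for any single load.

Three questions remain open here: the exact condition on a restricted speed interval when $J<J_\Omega$, the exact condition for a single load with saliency or a dynamic governor, and the extension to field and damper winding dynamics.
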